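# Bimodality gives delay-based reservoir computers an extensive memory capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-delay reservoir computers are normally operated near one stable equilibrium, and visits to a second one are regarded as a failure. We ask how much memory this rule costs when the number $N$ of virtual neurons is large and the readout has a fixed precision. A contracting reservoir has linear memory capacity $O(\log N)$. The autoregressive model of Grigoryeva, Henriques, Larger and Ortega, with bounded neuron variances, gives $O(\sqrt N\log N)$ however it is tuned. We prove that the bimodal regime attains the largest possible order, $N$. For closely spaced neurons this holds for the Mackey-Glass kernel at every feedback gain above one, with a three-valued input mask. It holds for all initial conditions and survives perturbations of the dynamics whose size does not depend on $N$. The mask turns the delay line into a shift register that corrects the amplitude and the timing of what it stores.

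**Key Words:** Reservoir computing, time-delay reservoir, memory capacity, input mask, bistability, travelling fronts.

A **time-delay reservoir (TDR)** processes a time series with one nonlinear node, a delay line and a linear readout [1]. Grigoryeva, Henriques, Larger and Ortega [2] obtained a formula for its performance by linearizing the feedback at a stable equilibrium. Their starting point was the observation, supported by simulations, that the best performance occurs in a **stable unimodal regime**, in which the state stays near that equilibrium and never visits another. Later theory has largely kept to linearized or incrementally stable dynamics [3, 4, 5].

This paper asks whether the unimodal regime is the right one for memory. The capacity of $N$ neurons is at most $N$ [6, 7]. At infinite precision every stable controllable linear reservoir attains this bound [8], so the question concerns finite precision. There the low-pass filter of a TDR is a serious obstacle, because it blurs the stored signal on every round trip. We show that a second equilibrium and a suitable mask overcome it. To our knowledge, this is the first proof that a TDR whose delay equals its clock cycle can have capacity proportional to $N$ at fixed precision.

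Two lines of earlier work are close to ours. Toyoizumi [9], improving on [10], obtained a memory lifetime of order $N/\log N$ from error correction in a purpose-built feedforward network with Gaussian noise. In bistable systems with long delay, fronts between the two states are known to annihilate [11], and experiments have preserved them by periodic modulation [12] or in antiperiodic regimes [13]. Front speeds also lock in coupled map lattices [14]. The ideas of error correction and front locking come from these works. In a TDR, however, the connectivity cannot be chosen and there is no external clock signal. The mask only multiplies a random input of mean zero.

We use the model of [2]. Let $d$ be the **separation between neurons** and $\tau=Nd$ the delay. Given an **input mask** $\mathbf c\in\mathbb R^N$, put $c(s)=c_i$ on $((i-1)d,id]$. The state $u_t(s)$, $0\le s\le\tau$, in the $t$th delay period of the **continuous time TDR** satisfies

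$$u_t'(s)=-u_t(s)+f\big(u_{t-1}(s)+c(s)z_t\big)+\xi_t(s),\qquad u_t(0)=u_{t-1}(\tau),\qquad t\ge1. \tag{1}$$

The neuron values are $x_i(t)=u_t(id)$. The **discrete time TDR** is

$$\frac{x_i(t)-x_{i-1}(t)}{d}=-x_i(t)+f\big(x_i(t-1)+c_iz_t\big)+\xi_t(id),\qquad x_0(t)=x_N(t-1). \tag{2}$$

The kernel is the **Mackey-Glass** function $f(x)=\eta x/(1+x^2)$ or the **Ikeda** function $f(x)=\eta\sin^2(x+\phi)$. The input gain is absorbed in the mask, and the initial layer takes values in the range of $f$. We have added a measurable **perturbation** $\xi$, which may depend on the state and the input. The inputs $(z_t)_{t\in\mathbb Z}$ are independent and identically distributed, with mean zero, variance one and no atom at zero.

Let $\Gamma$ be the covariance matrix of $\mathbf x(t)=(x_1(t),\dots,x_N(t))^\top$, and let $\mathbf b_k={\rm Cov}(\mathbf x(t),z_{t-k})$. With ridge parameter $\lambda>0$, the capacity of [2] for recalling $z_{t-k}$ and the **linear memory capacity** are

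$$C_k=\mathbf b_k^\top(\Gamma+\lambda)^{-1}(\Gamma+2\lambda)(\Gamma+\lambda)^{-1}\mathbf b_k,\qquad M=\sum_{k\ge0}C_k\le N. \tag{3}$$

Up to a factor of two, fixing $\lambda$ amounts to reading each neuron with independent noise of variance $\lambda$.

## 1 Results

Throughout, $d$ and $\lambda$ are fixed and $N$ grows. The proofs are in the Supplementary Material.

### 1.1 The memory of the stable unimodal regime

**Contracting reservoirs.** Suppose that $\xi=0$ and that, for every value of the masked input, the kernel maps a bounded interval containing the state into itself, with slope at most $L<1$ in modulus. For both kernels this holds with every mask when $0<\eta<1$. It also holds when a weak bounded input drives the reservoir around an equilibrium with $|f'|<1$. Then $M=O(\log N)$ (Proposition B.1).

**The approximating model.** One might hope to do better by approaching the stability threshold as $N$ grows. In the VAR(1) model of [2] this has a limited effect. If the neuron variances stay bounded, then $M=O(\sqrt N\log N)$, uniformly over all masks, all Taylor orders and all feedback slopes in $(-1,1)$ (Proposition B.2).

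### 1.2 Extensive memory in the bimodal regime

**The main result.** Consider any of the following cases, where $d_0>0$ depends only on the kernel and the input law.

**(i)** The Mackey-Glass kernel with $\eta>1$ and $d<d_0$, in continuous or discrete time.

**(ii)** The Mackey-Glass kernel with $1<\eta<2$ in continuous time, with any $d>0$ outside a countable set that depends only on $\eta$.

**(iii)** The Ikeda kernel with $\eta>1$, $\phi=\pi/4-\eta/2$ and $d<d_0$, in continuous or discrete time, with $|z_t|$ bounded above and away from zero.

Theorem E.3 provides constants $\kappa,\xi_0>0$ and, for every large $N$, a mask such that

$$\frac{\kappa N}{1+\lambda}\le M\le N \tag{4}$$

after a washout of $O(N)$ layers, for every initial condition and every perturbation with $|\xi|\le\xi_0$. The covariances here are those of the nonlinear reservoir itself.

For the Mackey-Glass kernel and these spacings, the optimal memory thus passes from at most logarithmic to linear at $\eta=1$, where the two equilibria $\pm\sqrt{\eta-1}$ appear. The mask takes three values, $0$, $a$ and $A$. Only $A$ may depend on $N$: it is constant for binary inputs and $O(N)$ for Gaussian inputs.

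**The mechanism.** We read (1) as an evolution in the position $s$ of the whole sequence $(u_t)_t$. A zero mask entry leaves the feedback on. A large entry sends the Mackey-Glass function close to zero and switches the feedback off. The mask can therefore impose a deterministic pattern even though the input is random.

The first block of the mask erases what returns from the end of the line. It then amplifies a moving average of the input until only its sign remains. The resulting runs of equal sign are bounded by fronts, which travel along the line.

Bistability restores the amplitude of a run, but it does not stop the two fronts from drifting together. The key step, Lemma D.1, shows that some off-on-off gate delays a front by an amount that depends on its phase relative to the input clock. Suitably spaced copies of this gate keep the fronts apart. A run of bounded length then survives for an unlimited distance, and the line holds a number of runs proportional to $N$.

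## 2 Discussion

Unimodality is not a general principle of optimal design. For large $N$, the true memory capacity exceeds every value that the stable approximating model can produce with bounded variances. Since $\xi$ may depend on the state, the conclusion persists under small uniform changes of the kernel, including changes that break its symmetry.

There is no conflict with the simulations in [2], which compare the two regimes on quadratic tasks with twenty neurons. If the joint law of input and state is invariant under a change of sign, every even task is uncorrelated with every neuron and has capacity zero (see [15] for this symmetry obstruction). Visiting both wells of an odd kernel can thus destroy quadratic memory while greatly increasing linear memory.

The result is asymptotic. The proof gives no numerical values for $\kappa$, $\xi_0$ or $d_0$, and they may be very small. It covers bounded perturbations of the dynamics but not Gaussian ones, so it does not improve the bound of [9] in that paper's noise model.

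# Supplementary material

## A Notation

The space $\ell^\infty=\ell^\infty(\mathbb Z)$ carries the supremum norm. Functions, absolute values and inequalities act entrywise, and numbers are identified with constant sequences. The shift is $(Su)_t=u_{t-1}$, and the **cube** is $\{\|u\|\le1\}$. The letter $C$ without a subscript denotes a constant that may change from line to line.

Put $\tilde C_k=\mathbf b_k^\top(\Gamma+\lambda)^{-1}\mathbf b_k$. The Cauchy-Schwarz and Bessel inequalities give

$$\frac{b_{k,i}^2}{\Gamma_{ii}+\lambda}\le\tilde C_k\le C_k\le2\tilde C_k,\qquad \Sigma:=\sum_{k\ge0}\mathbf b_k\mathbf b_k^\top\preceq\Gamma. \tag{A.1}$$

The last relation implies $C_k\le1$ and $M\le N$.

## B Capacity estimates in the stable unimodal regime

**Proposition B.1.** *Let $\xi=0$ and $\tau\ge1$. Suppose that the initial layer lies in an interval of length $D$, and that each map $x\mapsto f(x+c_iz_t)$ sends this interval into itself with Lipschitz constant $L<1$. Put $\rho=(1+L)/2$. Then, for $1\le k\le t$,*

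$$M\le k+2ND^2\rho^{2k-2}/\lambda .$$

**Proof.** Restart the reservoir from a fixed constant in the interval at the beginning of layer $t-k+1$, and let $r$ be the physical time elapsed since then. The difference $e$ between the two solutions satisfies $|e|'\le-|e|+L|e(r-\tau)|$, or the discrete analogue.

Both $\tau^{-1}\log(1/\rho)$ and $(\rho^{-1/N}-1)/d$ are at most $1/\rho-1=1-L/\rho$. Hence $D\rho^{r/\tau}$ is a supersolution in both models, and $|e|\le D\rho^{k-1}$ in layer $t$.

The restarted solution is independent of $z_{t-j}$ for $j\ge k$. Bessel's inequality gives $\sum_{j\ge k}|\mathbf b_j|^2\le ND^2\rho^{2k-2}$, and (A.1) concludes the proof. $\square$

The VAR(1) model of [2] has the form

$$(1+d)x_i(t)=x_{i-1}(t)+d\beta\,x_i(t-1)+p_i(z_t),\qquad x_0(t)=x_N(t-1), \tag{B.1}$$

where $\beta$ is the slope of the kernel at the equilibrium and the $p_i(z_t)$ are square integrable.

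**Proposition B.2.** *If $|\beta|<1$, $N\ge2$ and the stationary solution of (B.1) has $\Gamma_{ii}\le V$ for all $i$, then $M\le C\sqrt N\log N$, where $C$ depends only on $d$, $V$ and $\lambda$.*

**Proof.** Put $X(\omega)=\sum_k\mathbf b_ke^{-\mathrm ik\omega}$, $w=1-\beta e^{-\mathrm i\omega}$ and $\zeta=(1+dw)^{-1}$. Then (B.1) gives

$$X_i=\zeta^iX_0+\sum_{j=1}^im_{i+1-j}\zeta^j,\qquad X_0=e^{-\mathrm i\omega}X_N,$$

where $m_i=(1+d)b_{0,i}-b_{0,i-1}$ and $b_{0,0}=0$. In particular $|m_i|\le(2+d)\sqrt V$.

Write $\zeta^j=\exp(-\tilde wr^2)$, with $r=\sqrt{jd}$ and $\tilde w=\int_0^1w/(1+ydw)\,dy$. The disc $|w-1|<1$ is convex and is described by ${\rm Re}(1/w)>1/2$, so it contains $\tilde w=w_1+\mathrm iw_2$. Thus $w_2^2\le2w_1\le4$. For complex $r=r_1+\mathrm ir_2$ with $|r_2|\le1$,

$${\rm Re}(\tilde wr^2)\ge\tfrac12w_2^2r_1^2-2|w_2r_1|-2\ge-4 .$$

By Cauchy's estimates, $\exp(-\tilde wr^2)$ is within $e^42^{1-n}$ of a polynomial of degree less than $n$ on each real interval of length one.

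Let $E$ consist of the sequences obtained by sampling such piecewise polynomials at $\sqrt{jd}$, $1\le j\le N$. Let $P$ be the orthogonal projection onto the sum of $E$ and its convolution with $m$. Its rank is at most $2n(\sqrt\tau+1)$. The mean of $|X_0|^2$ over $\omega$ is at most $V$, so Parseval's identity gives ${\rm tr}((1-P)\Sigma)\le C4^{-n}N^3$. This also bounds the sum of the eigenvalues of $\Sigma$ beyond the largest ${\rm rank}\,P$. Therefore

$$M\le2\,{\rm tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le4n(\sqrt\tau+1)+C4^{-n}N^3/\lambda .$$

Take $n=\lceil2\log_2N\rceil$. $\square$

## C Fronts and their asymptotic phase

Fix one of the **reference kernels**

$$g(x)=\frac{\eta_0x}{1+x^2}\quad(1<\eta_0<2),\qquad g(x)=\frac{2\eta_0}{\pi}\sin\frac{\pi x}{2}\quad(1<\eta_0<\pi/2).$$

Each is odd, bounded and holomorphic in a strip around $\mathbb R$, and has no vanishing odd Taylor coefficient at $0$. On $\mathbb R$ we have $\sup|g|<1$ and $|g'|\le g'(0)=\eta_0$. On $[0,1]$, $g$ is strictly increasing and strictly concave. Its fixed points are therefore $0$ and $\pm x_*$, with $0<x_*<1$ and $0<g'(x_*)<1$.

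Let $F^s$ be the flow of $u'=-u+g(Su)$ on $\ell^\infty$. It is jointly real analytic in $(s,u)$, it is odd, and it commutes with $S$. For $s\ge0$ it preserves the cube, where the comparison principle holds because $g$ is increasing. Variation of constants gives, for $s\ge0$,

$$|F^su-F^sv|\le e^{s(\eta_0S-1)}|u-v|, \tag{C.1}$$

$$F^su-F^sv\ge e^{s(g'(x_*)S-1)}(u-v)\qquad\text{if }-x_*\le v\le u\le x_*. \tag{C.2}$$

**Lemma C.1.** *There are $\nu>0$ and a function $\varphi$ with $\varphi'>0$ and $\varphi(\pm\infty)=\pm x_*$ such that $\nu\varphi'(y)=\varphi(y)-g(\varphi(y-1))$.*

**Proof.** We use the following special case of a theorem of Fang and Zhao [16, Theorem 3.1]; see also [17].

Let $Q$ be an odd, order-preserving, translation-invariant self-map of $C(\mathbb R,[-x_*,x_*])$, continuous and compact for locally uniform convergence. Assume that $Qx_*=x_*$ and $Qy>y$ for constants $y\in(0,x_*)$. Assume also that there are $v_1<v_2$ such that, for $\psi\ge0$:

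- $Q^n\psi\to x_*$ uniformly on $[v_1n,\infty)$ if $\liminf_{+\infty}\psi>0$;
- $Q^n\psi\to x_*$ uniformly on $(-\infty,v_2n]$ if $\liminf_{-\infty}\psi>0$.

These two conditions imply their counter-propagation hypothesis. The conclusion is that $Q\psi=\psi(\cdot-v)$ for some $v\in\mathbb R$ and some nondecreasing $\psi$ with limits $\pm x_*$.

Take $Q\psi(s)=\int_0^\infty e^{-r}g(\psi(s-r))\,dr$. Its images are uniformly Lipschitz, and only the two listed conditions need checking. Let $Z_m$ be a sum of $m$ independent standard exponential variables. Choose $m$ such that $\eta_0^m{\rm P}(Z_m\le m)$ and $\eta_0^m{\rm P}(Z_m\ge m+1)$ both exceed $2$. For small $\delta$, the inequality $\psi\ge\delta1_U$ implies

$$Q^m\psi(s)\ge\tfrac12\eta_0^m\delta\,{\rm P}(s-Z_m\in U).$$

So $Q^m$ carries the lower bound $\delta$ from $[y,\infty)$ to $[y+m,\infty)$, and from $(-\infty,y]$ to $(-\infty,y+m+1]$. Since the iterates of $\delta$ under $g$ tend to $x_*$, any $1<v_1<v_2<1+1/m$ will do.

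The resulting profile satisfies $\psi'(s)=-\psi(s)+g(\psi(s+v))$. If $v\le0$, then $\psi'<0$ wherever $-x_*<\psi<0$, which is impossible. Hence $v>0$. Moreover,

$$\psi'(s)=\int_0^\infty e^{-r}\big(g'(\psi)\psi'\big)(s+v-r)\,dr .$$

A zero of $\psi'$ at $s$ would force $\psi'=0$ on $(-\infty,s+v]$ and, by iteration, everywhere. So $\psi'>0$. Set $\varphi(y)=-\psi(-vy)$ and $\nu=1/v$. $\square$

The equation shows that $\varphi'$ is bounded and vanishes at $\pm\infty$. The **front of phase** $\theta$ is $\Phi^\theta=(\varphi(t+\theta))_t$. We have $F^s\Phi^\theta=\Phi^{\theta-\nu s}$ and $S\Phi^\theta=\Phi^{\theta-1}$. In particular $\theta\mapsto\Phi^\theta$ is analytic, and $T=S^{-1}F^{1/\nu}$ fixes every front.

Let $\mathcal B$ be the set of $u$ that have an **asymptotic phase** $\Theta(u)$, meaning that $\|F^su-\Phi^{\Theta(u)-\nu s}\|\to0$ as $s\to\infty$.

**Proposition C.2.** *The set $\mathcal B$ is open and contains every $u$ in the cube that has limits $u_{-\infty}<0<u_{+\infty}$. The function $\Theta$ is real analytic on $\mathcal B$.*

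**Proof.** The first two steps adapt the barriers of Fife and McLeod [18] and the squeezing method of Chen [19] to one-sided coupling.

*Step 1: barriers.* Choose $q_0,\alpha>0$ such that $x_*+2q_0<1$ and $g'\le1-\alpha$ within $2q_0$ of $\pm x_*$. For $0\le q\le q_0$ put

$$v_t(s)=\varphi(y)-qe^{-\alpha s},\qquad y=t+\theta-\nu s-Kq(1-e^{-\alpha s}).$$

For some $x$ within $q$ of $\varphi(y-1)$,

$$v_t'+v_t-g(v_{t-1})=qe^{-\alpha s}\big[g'(x)-1+\alpha-K\alpha\varphi'(y)\big].$$

The bracket is nonpositive for large $|y|$, and for all $y$ once $K$ is large. Comparison, and the analogous supersolution, give for $u$ in the cube

$$\begin{aligned}u\ge\Phi^\theta-q&\ \Longrightarrow\ T^ju\ge\Phi^{\theta-Kq}-qe^{-\alpha j/\nu},\\ u\le\Phi^\theta+q&\ \Longrightarrow\ T^ju\le\Phi^{\theta+Kq}+qe^{-\alpha j/\nu}.\end{aligned} \tag{C.3}$$

*Step 2: squeezing.* Fix $D>0$ and write

$$\mathcal N(\theta,\Delta)=\{u:\ \Phi^\theta-\delta\Delta\le u\le\Phi^{\theta+\Delta}+\delta\Delta\}.$$

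We claim that there are $\delta>0$, $\rho<1$ and $p\in\mathbb N$ with the following property. If $0<\Delta\le D$ and $u\in\mathcal N(\theta,\Delta)$, then $T^pu\in\mathcal N(\theta',\rho\Delta)$ for some $\theta'$ with $|\theta'-\theta|\le\Delta$.

After a shift, assume $\theta\in[0,1)$. Put $\gamma_1=\frac12\min_{[0,D+1]}\varphi'$. Either $u_0\ge\varphi(\theta)+\gamma_1\Delta$ or $u_0\le\varphi(\theta+\Delta)-\gamma_1\Delta$. We treat the first case; the second follows by exchanging upper and lower bounds.

Let $v$ be $\Phi^\theta$ with its entry at $0$ raised by $\gamma_1\Delta$, so that $u\ge v-\delta\Delta$. Choose $k\in\mathbb N$ such that $\varphi'(y)\le1/(4K)$ for $|y|\ge k-D-1$. By (C.2), $T^kv-\Phi^\theta$ is nonnegative everywhere and at least $\gamma_2\Delta$ on $|t|\le k$, with $\gamma_2>0$ independent of $\theta$ and $\Delta$. Choose $\gamma\in(0,1)$ with $\gamma\sup\varphi'\le\gamma_2$ and $\gamma D\le2Kq_0$. Then

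$$T^kv\ge\Phi^{\theta+\gamma\Delta}-\gamma\Delta/(4K).$$

Set $\delta=\gamma e^{-\eta_0k/\nu}/(4K)$. Comparison and (C.1) give $T^ku\ge\Phi^{\theta+\gamma\Delta}-\gamma\Delta/(2K)$. By (C.3),

$$\Phi^{\theta+\gamma\Delta/2}-C\Delta e^{-\alpha j/\nu}\le T^{k+j}u\le\Phi^{\theta+\Delta+\gamma\Delta/4}+C\Delta e^{-\alpha j/\nu}.$$

The claim follows with $\rho=1-\gamma/4$ and $p=k+j$ for a large fixed $j$.

*Step 3: convergence.* Iteration shows that $\mathcal N(\theta,\Delta)\subset\mathcal B$. Taking $D=1$ and $\Delta=\|u-\Phi^\theta\|/\delta$ gives, for $u$ near a front,

$$|\Theta(u)-\theta|\le C\|u-\Phi^\theta\|,\qquad\|T^{pj}u-\Phi^{\Theta(u)}\|\le C\rho^j\|u-\Phi^\theta\|. \tag{C.4}$$

So $\mathcal B$ contains a uniform neighborhood of the fronts, and is therefore open.

Let $u$ be as in the statement. By (C.1), the two limits of $F^su$ solve $y'=-y+g(y)$, so they tend to $-x_*$ and $x_*$. Also $\|F^su\|\le F^s1\to x_*$. For large $s$ we thus have $\Phi^{\theta_1}-q_0\le F^su\le\Phi^{\theta_2}+q_0$ for some $\theta_1<\theta_2$. By (C.3), a later iterate lies in $\mathcal N(\theta_1-Kq_0,D)$ with $D=\theta_2-\theta_1+2Kq_0$. Hence $u\in\mathcal B$.

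*Step 4: analyticity.* Near a given front, write $u=\Phi^\theta+y$ with $y_0=0$. These are analytic coordinates because $\varphi'>0$. In them $T^{pj}$ reads

$$(\theta,y)\mapsto\big(\theta+A_1(\theta,y),\,A_2(\theta,y)\big),$$

where $A_1$ and $A_2$ vanish at $y=0$. By (C.4), $\partial_yA_2$ is arbitrarily small at the given front when $j$ is large. For such a $j$, on a complex neighborhood, $\|A_2\|\le\|y\|/2$ and $|A_1|\le C\|y\|$. The iterates then converge uniformly on a smaller complex neighborhood, so their limit $(\Theta,0)$ is holomorphic. The identity $\Theta=\Theta\circ T^j$ extends analyticity to $\mathcal B$. $\square$

## D Locking of the fronts

Switching the feedback off over a length $r$ multiplies $u$ by $e^{-r}$. Define the **gate** with lengths $\mathbf r=(r_1,s,r_2)$ and its **phase response** by

$$G_{\mathbf r}u=e^{-r_2}F^s(e^{-r_1}u),\qquad R(\theta,\mathbf r)=\Theta(G_{\mathbf r}\Phi^\theta)-\theta .$$

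By Proposition C.2, $R(\theta,\cdot)$ is analytic on a neighborhood of $[0,\infty)^3$.

**Lemma D.1.** *For some $\theta$, the function $R(\theta,\cdot)-R(0,\cdot)$ does not vanish identically near $\mathbf r=0$.*

**Proof.** Since $\varphi$ is strictly increasing, for all but countably many $\theta$ the set $\varphi(\theta+\mathbb Z)$ is disjoint from $-\varphi(\theta+\mathbb Z)$, from $\varphi(\mathbb Z)$ and from $-\varphi(\mathbb Z)$. Fix such a $\theta$, and suppose that the function vanishes near $0$.

Let $L_\theta=D\Theta(\Phi^\theta)$. Differentiating in $r_1$ at the origin gives $L_\theta(\Phi^\theta)=L_0(\Phi^0)$. Next take $e^{-r_1}=e^{r_2}=\mu$ close to $1$ and differentiate at $s=0$. The derivative of $G_{\mathbf r}\Phi^\theta$ is $-\Phi^\theta+\mu^{-1}g(\mu S\Phi^\theta)$, so

$$L_\theta\big(g(\mu S\Phi^\theta)\big)=L_0\big(g(\mu S\Phi^0)\big). \tag{D.1}$$

The formula $\int\Psi\,dm_\theta=L_\theta(\Psi(S\Phi^\theta))$, for continuous $\Psi$, defines a finite signed measure on the countable compact set $\varphi(\theta+\mathbb Z)\cup\{\pm x_*\}$. Define $m_0$ likewise. By (D.1) and analytic continuation,

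$$\int g(\mu x)\,d(m_\theta-m_0)(x)=0\qquad\text{for all }\mu\in\mathbb R .$$

Expand at $\mu=0$. No odd Taylor coefficient of $g$ vanishes, so all odd moments of $m_\theta-m_0$ are zero. This measure is therefore invariant under $x\mapsto-x$.

On the other hand, differentiating $\Theta(\Phi^\theta)=\theta$ gives $\int\Psi\,dm_\theta=1$ for the continuous function $\Psi(x)=\varphi'(\varphi^{-1}(x)+1)$, with $\Psi(\pm x_*)=0$. So $m_\theta$ has an atom at some $x\in\varphi(\theta+\mathbb Z)$. By the choice of $\theta$, the measure $m_\theta-m_0$ has an atom at $x$ and none at $-x$. This is a contradiction. $\square$

**Proposition D.2 (The transport cell).** *For all but countably many $h>0$ there are a composition $W$ of the maps $u\mapsto e^{-h}u$ and $F^h$, an integer $n\ge1$, a number $q\in(0,q_0]$ and a sequence $\Pi$ in the cube such that*

$$W\Pi\ge S^n\Pi+\frac q2,\qquad\Pi\le x_*-q,\qquad\Pi_0\ge\frac{x_*}2,\qquad\lim_{|t|\to\infty}\Pi_t=-x_*-q .$$

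**Proof.** Take $\theta$ from Lemma D.1. Choose a vector $\mathbf k$ of three positive integers at which the lowest nonzero homogeneous Taylor term of $R(\theta,\cdot)-R(0,\cdot)$ does not vanish. Then $R(\theta,h\mathbf k)-R(0,h\mathbf k)$ is a nonzero analytic function of $h\ge0$. Exclude its countably many zeros, and those $h$ for which $\nu h$ is rational.

Put $G=G_{h\mathbf k}$. There are phases $\theta_1,\theta_2$ whose responses satisfy $R_1-R_2=6\delta>0$. Choose $0<q\le\min(q_0,x_*/4)$ so small that $G(\Phi^{\theta_1}-q)$ and $G(\Phi^{\theta_2}+q)$ lie in $\mathcal B$, with phases within $\delta$ of $\theta_1+R_1$ and $\theta_2+R_2$ respectively.

Since $\nu h$ is irrational, there are arbitrarily large integers $l,n$ with $|R_1-3\delta-\nu lh+n|<\delta$. Put $W=F^{lh}G$. The phase of $S^{-n}W(\Phi^{\theta_1}-q)$ exceeds $\theta_1$, and the phase of $S^{-n}W(\Phi^{\theta_2}+q)$ is below $\theta_2$. For large $l$ both sequences are within $q/4$ of the corresponding fronts. Hence

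$$S^{-n}W(\Phi^{\theta_1}-q)\ge\Phi^{\theta_1}-\frac q4,\qquad S^{-n}W(\Phi^{\theta_2}+q)\le\Phi^{\theta_2}+\frac q4 .$$

For $m\in\mathbb N$ put $P^1=\Phi^{\theta_1+m}-q$, $P^2=-\Phi^{\theta_2-m}-q$ and $\Pi=\min(P^1,P^2)$. Oddness and shift invariance give $S^{-n}WP^i\ge P^i+3q/4$ for $i=1,2$.

As $m\to\infty$, $\Pi-P^1\to0$ uniformly on $t\le m/2$, and $\Pi-P^2\to0$ uniformly on $t\ge-m/2$. The convolution kernel in (C.1) is summable. Hence $S^{-n}W\Pi-S^{-n}WP^i\to0$ uniformly on $t\le0$ for $i=1$, and on $t\ge0$ for $i=2$. A large $m$ gives all the assertions. $\square$

Let $\mathcal P=\{u:\Pi\le u\le1\}$. The map $W$ is odd and order-preserving on the cube, and $W1$ is a constant smaller than one. So there is $\mu\in(0,q/4]$ such that, for either sign and every $t$,

$$u\in\pm S^t\mathcal P,\quad\|v-Wu\|\le\mu\quad\Longrightarrow\quad v\in\pm S^{t+n}\mathcal P . \tag{D.2}$$

Moreover, $u\in\pm S^t\mathcal P$ implies $\pm u_t\ge x_*/2$. Implication (D.2) can be iterated indefinitely without accumulation of errors.

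## E Construction of the mask

Fix $h$ as in Proposition D.2. An **ideal section** is an equation

$$u'=-u+\chi(s)\,g\big(Su+a(s)z\big) \tag{E.1}$$

on finitely many consecutive intervals of length $h$, on each of which $\chi\in\{0,1\}$ and $a(s)$ are constant. We call its initial and final values the inflow and the outflow. The cell $W$ is an ideal section with $a(s)=0$.

### E.1 The writer

**Proposition E.1.** *Given $\varepsilon\in(0,1)$ and $B\ge1$, there are an ideal section, in which $a(s)$ takes one nonzero value, and a moving average $Y_t=\sum_{k\ge0}w_kz_{t-k}$, with $w_k\ge0$, $\sum w_k<\infty$ and $\sum w_k^2=1$, that have the following property. For every random inflow bounded by $B$ and every $t$, outside an event of probability at most $\varepsilon$, the inequality $|Y_t|\ge\varepsilon$ implies that every sequence within $\mu$ of the outflow lies in ${\rm sign}(Y_t)S^t\mathcal P$.*

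**Proof.** The section has $\chi=0$ on $[-\ell_0,0]$, $\chi=1$ on $(0,\ell_1+\ell_2]$, and $a(s)=a1_{(0,h]}(s)$. The three lengths are multiples of $h$.

*Saturation.* Let $\beta>0$ be small. We claim that there are $\ell_2$ and $m$, both $O(\log(1/\beta))$, such that for $u$ in the cube

$$u_t\ge\beta\ \text{ for }|t|\le m\quad\Longrightarrow\quad\Pi+\frac q4\le F^{\ell_2}u\le1-\frac q4 . \tag{E.2}$$

Since $g'(0)>1$, a length $\ell_2=O(\log(1/\beta))$ gives $F^{\ell_2}\beta\ge x_*-q/4$ and $F^{\ell_2}1\le x_*+q/4$. This proves the upper bound. It also proves the lower bound for $|t|>m_0$, where $m_0$ is chosen so that $\Pi_t\le-x_*-q/2$ there. For $|t|\le m_0$, applying (C.1) to $\min(u,\beta)$ and $\beta$ gives

$$(F^{\ell_2}u)_t\ge x_*-\frac q4-2\sum_{k>m-m_0}\frac{(\eta_0\ell_2)^k}{k!}\ge x_*-\frac q4-2^{1+m_0-m}e^{2\eta_0\ell_2}.$$

Some $m=O(\ell_2)$ makes this at least $x_*-3q/4$, which proves (E.2).

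*Linear amplification.* Let $y'=(\eta_0S-1)y+\eta_0a(s)z$ with $y(0)=0$. For $s\ge h$, $y_t(s)$ is a moving average of the inputs with nonnegative summable weights. Its variance is $a^2\sigma(s)^2$, where

$$\sigma(s)^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat w(\omega)|^2e^{2(s-h)(\eta_0\cos\omega-1)}d\omega,\qquad\hat w(\omega)=\eta_0\int_0^he^{r(\eta_0e^{-\mathrm i\omega}-1)}dr .$$

Since $\hat w(0)>0$, the normalized spectral measure concentrates at $\omega=0$ as $s\to\infty$. Consequently the autocorrelation of $y(s)$ at any fixed lag tends to one, and $\sigma'/\sigma\to\eta_0-1$. The latter gives

$$\sigma(s)^2\le C\sigma(\ell_1)^2e^{-\frac32(\eta_0-1)(\ell_1-s)}\qquad(h\le s\le\ell_1).$$

Now use $|g(x)-\eta_0x|\le Cx^2$, $|g'|\le\eta_0$ and $\|u(0)\|\le Be^{-\ell_0}$. Gronwall's inequality yields

$$\begin{aligned}\sup_t{\rm E}|u_t(\ell_1)-y_t(\ell_1)|&\le e^{(\eta_0-1)\ell_1}(Be^{-\ell_0}+Ca^2)+Ca^2\int_h^{\ell_1}e^{(\eta_0-1)(\ell_1-s)}\sigma(s)^2ds\\&\le Be^{\eta_0\ell_1-\ell_0}+C_*a^2\sigma(\ell_1)^2,\end{aligned}$$

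where $C_*$ does not depend on $a$, $\ell_0$ or $\ell_1$.

*Choice of constants.* We choose them in the following order.

1. Take $\delta\in(0,1)$ so small that, with $\beta=\delta\varepsilon/2$ and $m$ from (E.2), $4(2m+1)(C_*+1)\delta/\varepsilon\le\varepsilon/2$.
2. Take $\ell_1$ so large that $Y=y(\ell_1)/(a\sigma(\ell_1))$, which does not depend on $a$, satisfies $\max_{|t'-t|\le m}|Y_{t'}-Y_t|\le\varepsilon/4$ with probability at least $1-\varepsilon/2$.
3. Put $a=\delta/\sigma(\ell_1)$, and take $\ell_0$ with $Be^{\eta_0\ell_1-\ell_0}\le\delta^2$. This also places $u(s)$ in the cube for $s\ge0$.

By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ we have $|u_{t'}(\ell_1)-\delta Y_t|\le\delta\varepsilon/2$ for all $|t'-t|\le m$. If also $|Y_t|\ge\varepsilon$, then (E.2) applies to ${\rm sign}(Y_t)S^{-t}u(\ell_1)$. $\square$

### E.2 Realization of ideal sections by a mask

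In case (iii), the substitution $x=\eta/2+\pi\tilde x/4$ and a rescaling of the mask and of $\xi$ turn the kernel into $(2\eta/\pi)\sin(\pi\tilde x/2)$. We work in this variable, which only multiplies $\lambda$ by a constant.

In all three cases we can now write $f=g/\varrho$, where $g$ is a reference kernel and $\varrho=\eta_0/\eta\le1$. In case (ii) we take $\eta_0=\eta$ and $h=d$, so the exceptional set is that of Proposition D.2. In the other cases we fix any admissible $\eta_0\le\eta$ and $h$. Put $B=1+\sup|f|$, which bounds the state when $|\xi|\le1$.

A block of mask entries acts on an inflow in $\ell^\infty$ through (1) or (2), taken for all $t\in\mathbb Z$ and without the boundary condition. For (2) this action is well defined by contraction when $d\eta\le1/4$, which we assume in the discrete model.

**Lemma E.2.** *Fix an ideal section. Let $d$ be sufficiently small in cases (i) and (iii), and let $\xi_0$ be sufficiently small. Suppose that $|z_t|\ge\zeta>0$ for all $t$, and in case (iii) also that $|z_t|\le1/\zeta$. Then some block of mask entries reproduces the ideal outflow within $\mu$, for all such inputs, all inflows bounded by $B$ and all $|\xi|\le\xi_0$.*

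*In cases (i) and (ii), the block length and the thresholds for $d$ and $\xi_0$ do not depend on $\zeta$. The bounds on $z_t$ are needed only at the neurons called inactive below.*

**Proof.** For a section on $[0,\ell]$ use $\lfloor\ell/d\rfloor$ neurons. Call neuron $i$ **active** if $\chi(id)=1$ and $\lfloor i\varrho\rfloor>\lfloor(i-1)\varrho\rfloor$, where the step functions are taken left-continuous. Give each active neuron the entry $a(id)$.

For the Mackey-Glass kernel, give each inactive neuron the entry $A=A_0/\zeta$, with $A_0>2B$. Then $|f(x+Az_t)|\le2\eta/A_0$ for $|x|\le B$. In case (ii), Gronwall's inequality bounds the error by $C(1/A_0+\xi_0)$, as required.

In case (i), let $\bar u$ be the ideal solution. The function $g(S\bar u(s)+a(s)z)$ is bounded and piecewise Lipschitz in $s$, uniformly in the input and the inflow. The partial sums of $\lfloor i\varrho\rfloor-\lfloor(i-1)\varrho\rfloor-\varrho$ are bounded by one. Summation by parts on each piece gives, uniformly in $j$,

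$$d\sum_{i\le j}f\big(S\bar u(id)+c_iz\big)=\int_0^{jd}\chi(s)\,g\big(S\bar u(s)+a(s)z\big)\,ds+O(d+1/A_0). \tag{E.3}$$

So $\bar u$ satisfies the integrated form of (1), and the summed form of (2), up to $O(d+1/A_0+\xi_0)$. Their right-hand sides are $(1+\eta)$-Lipschitz in the state. Gronwall's inequality gives an error of the same order.

In case (iii), give the $j$th inactive neuron of the block the entry $j\zeta$. The angles $\pi\zeta z_t/2$ have modulus in $[\pi\zeta^2/2,\pi/2]$, so the partial sums over $j$ of $e^{\mathrm ij\pi\zeta z_t/2}$ are uniformly bounded. By summation by parts, the inactive neurons contribute $O(d)$ to the left side of (E.3). The rest of the argument is unchanged. $\square$

### E.3 The capacity bound

**Theorem E.3.** *In each of the cases (i)–(iii) of Section 1.2 there are $\kappa,\xi_0,K_0,N_0>0$, depending only on the kernel, $d$ and the input law, with the following property. For every $N\ge N_0$ there is a mask such that*

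$$M\ge\frac{\kappa N}{1+\lambda}$$

*for all $\lambda>0$, all $t\ge K_0N$, all initial conditions and all perturbations with $|\xi|\le\xi_0$.*

**Proof.** Put $\kappa_1=x_*{\rm E}|z_0|/36$, and choose $\varepsilon$ with $(B+1)(\varepsilon+\sqrt{2\varepsilon})\le\kappa_1$. Apply Lemma E.2 to the writer of Proposition E.1 and to the cell $W$. This fixes $d_0$, $\xi_0$ and two block lengths $N_1,N_2$, all independent of $N$.

The mask consists of the writer, then $J=\lfloor(N-N_1)/N_2\rfloor$ cells, then zeros. Let $i_j=N_1+jN_2$ be the last neuron of cell $j$. Put $H=K_0N$, with the integer $K_0$ chosen below. In cases (i) and (ii) take $\zeta>0$ such that $H\,{\rm P}(|z_0|<\zeta)\le\varepsilon$. In case (iii) take $\zeta$ from the bounds on the input. This gives the sizes of $A$ stated in Section 1.2.

*An auxiliary system.* Consider the same mask acting on sequences indexed by $\mathbb Z$. For layers $t\ge1$ use the true inflow at $s=0$ and the true perturbation, and extend both by zero to $t\le0$. At inactive neurons only, replace $z_t$ by $\zeta$ whenever $|z_t|<\zeta$. Denote the resulting neuron values by $\hat x_i(t)$.

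Lemma E.2 applies to every block of this system. Fix $t\ge H$ and $1\le j\le J$, and write $Y=Y_{t-nj}$. Apply Proposition E.1 at time $t-nj$, and then (D.2) $j$ times. Outside an event of probability at most $\varepsilon$,

$$|Y|\ge\varepsilon\quad\Longrightarrow\quad{\rm sign}(Y)\,\hat x_{i_j}(t)\ge x_*/2 .$$

*Return to the reservoir.* With probability at least $1-\varepsilon$, no replacement occurs in the layers $t-H+1,\dots,t$. In those layers the two systems then have the same equations and the same inflow. Let $E(s)$ be the maximum over $0\le k<H$ of $2^{-k}$ times the modulus of their difference at position $s$ in layer $t-k$. The difference in layer $t-H$ is at most $2B$, so

$$E(s)\le2\eta\int_0^s\big(E(r)+2^{1-H}B\big)\,dr,$$

with the analogous sum for (2). In both models $E\le2^{1-H}Be^{4\eta Nd}$, which is at most $x_*/4$ for a large fixed $K_0$. Hence

$${\rm P}\Big(|Y|\ge\varepsilon\ \text{ and }\ {\rm sign}(Y)\,x_{i_j}(t)<x_*/4\Big)\le2\varepsilon . \tag{E.4}$$

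*Covariances.* Symmetrization, Khintchine's inequality and the concavity of the square root give

$${\rm E}|Y|\ge\frac1{2\sqrt2}\,{\rm E}\Big(\sum_kw_k^2z_{-k}^2\Big)^{1/2}\ge\frac{{\rm E}|z_0|}{3}.$$

Since ${\rm E}[Y^2]=1$, (E.4) and the Cauchy-Schwarz inequality imply

$$\sum_kw_k\,b_{nj+k,i_j}={\rm E}[x_{i_j}(t)Y]\ge\frac{x_*}4{\rm E}|Y|-(B+1)(\varepsilon+\sqrt{2\varepsilon})\ge2\kappa_1 .$$

All the covariances are bounded by $B$. Choose $k_0$ with $B\sum_{k>k_0}w_k\le\kappa_1$. For each $j$, some $k\le k_0$ then satisfies

$$b_{nj+k,i_j}\ge\kappa_2:=\frac{\kappa_1}{\sum_lw_l}.$$

By (A.1), $C_{nj+k}\ge\kappa_2^2/(B^2+\lambda)$. Since $n\ge1$, each lag arises from at most $k_0+1$ values of $j$. Therefore

$$M\ge\frac{J\kappa_2^2}{(k_0+1)(B^2+\lambda)},$$

and $J\ge N/(2N_2)$ for large $N$. $\square$
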